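# TOPRANKING FROM RANDOM SUBSETS: ONE DRAW SUFFICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note revisits the main result of Pelckmans and Suykens, which bounds the risk of missing the best of $m$ elements by a multiple of the risk on a random subset of $n$ elements. With its printed constant the result is false, so it cannot be proved as stated. A three-sentence argument proves it, deterministically, with the multiplier $m(m-1)/(n(n-1))$. An example shows that no smaller multiplier is valid, either in the reduction or in the accompanying PAC bound. Both statements are thus proved for exactly those parameters at which they are true.

*Index Terms*— Topranking, Reductions, Sample complexity.

## 1. INTRODUCTION

A predictor often has to choose from more options than were present in any of its training examples. A shop, for instance, records which of a few displayed products each customer preferred, yet it wants to recommend the best product in its catalogue. Pelckmans and Suykens [1] call this problem *topranking*. Their main result, Lemma 1 of [1], transfers a guarantee on the displayed subsets to the whole catalogue.

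The model is the following. Let $S=\{1,\dots,m\}$ and $2\le n\le m$. A **task** $t$ consists of side information $x$ and a strict ordering of $S$ by relevance. For nonempty $A\subseteq S$, let $r(t,A)$ be the most relevant element of $A$. Tasks $t_1,\dots,t_L$ are drawn i.i.d., and each receives an independent, uniformly drawn subset $S_l\subseteq S$ of size $n$. The learner sees the triples $(S_l,r(t_l,S_l),x_l)$. Two given distinct elements both belong to $S_l$ with probability

$$p=\frac{n(n-1)}{m(m-1)}. \tag{1}$$

The worst-case price of seeing only subsets turns out to be exactly $1/p$. This relates to earlier work as follows.

1. **Topranking.** The closest work is [1], which contains the only earlier argument for this reduction known to us. The idea of following a wrongly ordered pair, and the probability (1), are taken from there. That argument draws subsets repeatedly until the pair has probably appeared, solves for the number of draws, and applies a union bound. The simplification here is that these three steps can be dropped, and that doing so gives the optimal constant.

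2. **Multiclass Reductions.** Controlling a multiclass error through pairwise errors is a standard technique; see Allwein, Schapire and Singer [2] and, for label ranking, Clémençon and Vogel [3]. Zheng, Achanta and Benjamini [4] compute the accuracy on random subsets of labels by counting. In their setting the subset contains the true label.

3. **Incomplete Rankings.** Fotakis, Kalavasis and Stavropoulos [5] learn a single ranking from noisy partial rankings. Their sample sizes are inversely proportional to the frequency with which pairs appear together. Their lower bound exchanges adjacent elements, as does the example below.

4. **Generalization Bounds.** The passage from empirical to expected subset risk uses the classical finite-class argument [6] and the Rademacher bound [7, 8]. No novelty is claimed for these steps.

Throughout, $(t_*,S_*)$ denotes a fresh task and subset, $I(\cdot)$ is the indicator, and $\epsilon,\delta\in(0,1)$. The usual measurability assumptions are made. Section 2 fixes the predictors and Section 3 proves the guarantees. Section 4 shows that they are sharp and refutes the printed constants.

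## 2. SCORING RULES FOR TOPRANKING

A hypothesis $f$ gives each element $i$ a score $f(x,i)$, which does not depend on the displayed subset. The maximal margin machine of [1] uses linear scores $w^T\varphi_{x,i}$, but linearity is not needed here. The prediction on $A$ is

$$\hat r_f(t,A)=\arg\max_{i\in A}f(x,i),$$

with ties resolved in favour of the smallest index.

The reduction uses a single property of $r$ and $\hat r_f$: *the winner on $S$ is also the winner on every subset that contains it.*

## 3. PROBABILISTIC GUARANTEES

The global risk, the subset risk and the empirical risk are

$$R(f)=\Pr\big(\hat r_f(t_*,S)\ne r(t_*,S)\big),$$

$$R^n(f)=\Pr\big(\hat r_f(t_*,S_*)\ne r(t_*,S_*)\big),$$

$$R^n_L(f)=\frac1L\sum_{l=1}^L Z_l(f),\qquad Z_l(f)=I\big(\hat r_f(t_l,S_l)\ne r(t_l,S_l)\big).$$

A hypothesis is called *consistent* if $R^n_L(f)=0$. The main result is the following.

**Lemma 1 (Reduction with one draw)** *For every distribution of tasks and every hypothesis $f$,*

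$$R(f)\le\frac1p\,R^n(f)=\frac{m(m-1)}{n(n-1)}\,R^n(f). \tag{2}$$

*Proof:* Fix a task on which the true winner $r$ and the predicted winner $j$ on $S$ differ. With probability $p$ the subset $S_*$ contains both, and then its true winner is still $r$ and its predicted winner is still $j$, so $f$ errs on $S_*$. Such tasks have total probability $R(f)$, hence $R^n(f)\ge pR(f)$. □

In [1] an error is also described as some element scoring strictly above the true winner. The same proof covers that convention, with $j$ any such element.

Nothing is lost by drawing only once. With $k$ independent subsets, where $(1-p)^k\le\delta$, an error on $S$ is exposed with probability at least $1-\delta$. The union bound of [1] therefore yields $(1-\delta)R(f)\le kR^n(f)$. This already follows from (2), since $1-\delta\le1-(1-p)^k\le kp$.

For pairs, the same reasoning controls the entire ordering.

**Corollary 1 (The full ranking)** *Let $n=2$, and order $S$ by the scores of $f$, with ties resolved as above. The probability that this ordering differs from that of $t_*$ is at most $\binom m2R^2(f)$.*

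*Proof:* If the orderings differ, they disagree on some pair. The subset $S_*$ equals that pair with probability $1/\binom m2$, and then $f$ errs on it. Average over the tasks. □

Since (2) is deterministic, no part of the confidence $\delta$ has to be spent on it.

**Lemma 2 (A PAC bound for $2\le n\le m$)** *Let $\mathcal H$ be a finite class and*

$$L\ge\frac{\ln(|\mathcal H|/\delta)}{p\,\epsilon}. \tag{3}$$

*With probability greater than $1-\delta$, every consistent $f\in\mathcal H$ has $R(f)\le\epsilon$.*

*Proof:* If $R(f)>\epsilon$, then $R^n(f)>p\epsilon$ by (2). Such an $f$ is consistent with probability $(1-R^n(f))^L<e^{-p\epsilon L}\le\delta/|\mathcal H|$. Sum over these $f$. □

The case $n=m$, where $p=1$, is Proposition 1 of [1].

For a possibly infinite class, let $\sigma_1,\dots,\sigma_L$ be independent uniform signs and put

$$\mathcal R_L(\mathcal H)=E_\sigma\Big[\sup_{f\in\mathcal H}\frac1L\sum_{l=1}^L\sigma_lZ_l(f)\Big].$$

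**Corollary 2 (Rademacher bound)** *With probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*

$$R(f)\le\frac1p\left(R^n_L(f)+2\mathcal R_L(\mathcal H)+3\sqrt{\frac{\ln(2/\delta)}{2L}}\right). \tag{4}$$

*Proof:* Theorem 3.3 of [8] concerns a class of $[0,1]$-valued functions and $L$ i.i.d. observations. It states that, with probability at least $1-\delta$, the mean of every function in the class is at most its sample mean, plus twice the empirical Rademacher complexity, plus $3\sqrt{\ln(2/\delta)/(2L)}$. Applied to the subset losses, it bounds $R^n(f)$ by the bracket in (4). Now use (2). □

The constants inside this bracket are those of [8]. They are larger than the ones printed in Corollary 2 of [1], a point taken up at the end of the next section.

## 4. ILLUSTRATION

For $n<m$, the two central claims of [1] are these.

**(A)** (Lemma 1 of [1].) With probability greater than $1-\delta$, every $f$ satisfies $R(f)\le n_SR^n(f)$, where $n_S$ is an integer subject to

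$$n_S\ge\ln\frac{(m-1)^2}{m^2-n^2}+\ln\frac1\delta. \tag{5}$$

**(B)** (Lemma 2 of [1], with $|S_l|=n$ as in its title and proof.) Let $\mathcal H$ be finite and always contain a consistent hypothesis. The conclusion of Lemma 2 above holds whenever

$$L\ge\kappa\,\frac{\ln(2|\mathcal H|/\delta)}{\epsilon},\qquad\text{where }\ \kappa=\frac{\ln(\delta/2)}{\ln(1-n/m)}. \tag{6}$$

Neither risk in (A) depends on the sample, so its inequality holds either surely or not at all. One example decides both claims.

**Proposition 1 (The exact range of validity)** *Fix $2\le n<m$, $\delta\in(0,1)$ and $c>0$. The following are equivalent.*

1. *$c\ge1/p$.*
2. *$R(f)\le cR^n(f)$ for all distributions and hypotheses.*
3. *Claim (B), with $c$ in place of $\kappa$, holds for all distributions, classes and $\epsilon$.*

*Proof:* Lemmas 1 and 2 show that the first statement implies the other two.

For the converses, let $x$ be uniform on $\{1,\dots,N\}$, and let every task have the ordering $1\succ2\succ\dots\succ m$. The hypothesis $f_0(x,i)=-i$ never errs. For $1\le a\le N$, obtain $f_a$ from $f_0$ by exchanging the scores of elements 1 and 2 when $x=a$. Then $f_a$ errs on a subset exactly when $x=a$ and the subset contains both 1 and 2. Hence

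$$R(f_a)=1/N,\qquad R^n(f_a)=p/N, \tag{7}$$

and the second statement forces $c\ge1/p$.

Now suppose that $cp<1$. Take $\mathcal H=\{f_0,\dots,f_N\}$, $\epsilon=1/(N+1)$ and

$$L=\big\lceil c(N+1)\ln\big(2(N+1)/\delta\big)\big\rceil=(c+o(1))N\ln N\qquad(N\to\infty).$$

Let $W$ count the consistent hypotheses among $f_1,\dots,f_N$, all of which have risk above $\epsilon$. Then

$$E[W]=N(1-p/N)^L=N^{1-cp+o(1)}\to\infty.$$

One observation refutes at most one $f_a$. Two given ones are therefore both consistent with probability $(1-2p/N)^L\le(1-p/N)^{2L}$. The covariances are thus nonpositive, and $\operatorname{Var}(W)\le E[W]$. Chebyshev's inequality gives $\Pr(W=0)\le1/E[W]\to0$, so the third statement fails for large $N$. □

The example lies within the linear, realizable setting of [1]. Indeed, with $\varphi_{x,i}=(f_0(x,i),\dots,f_N(x,i))$, each $f_a$ corresponds to a coordinate vector $w$. For $n=2$, equation (7) also shows that Corollary 1 is sharp.

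Consequently, (A) is valid exactly when $n_S\ge1/p$. Claim (B) is valid exactly when $\kappa\ge1/p$, that is, when $\delta\le2(1-n/m)^{1/p}$. The table evaluates these conditions at $\delta=0.05$ for the sizes used in the experiment of [1], where $m=100$.

| $n$ | $1/p$ | least $n_S$ in (5) | (A) with this $n_S$ | $\kappa$ | (B) |
|---|---|---|---|---|---|
| 2 | 4950 | 3 | false | 182.6 | false |
| 10 | 110 | 3 | false | 35.0 | false |
| 50 | 4.04 | 4 | false | 5.32 | true |

The constant (5) comes from equation (14) of [1], where an inequality $q^k\le\delta$ is solved for $k$. For $0<q<1$ the threshold is the quotient of $\ln(1/\delta)$ by $\ln(1/q)$, whereas their sum is printed.

**No other learner rescues (B).** Take $N=1$ and $\mathcal H=\{f_0,f_1\}$. Consider the two problems in which the true ordering is that of $f_0$ and that of $f_1$, and use the same subsets in both. With probability $(1-p)^L$ no subset contains both 1 and 2, and then the data coincide. Any output based on these data has global risk 1 in at least one of the problems. So every learner, even a randomized one, has risk 1 with probability at least $(1-p)^L/2$ in one of them.

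For $m=100$, $n=2$, $\epsilon=1/2$ and $\delta=0.05$, condition (6) permits $L=1601$. The failure probability is then at least

$$\tfrac12\left(1-\tfrac{1601}{4950}\right)>\tfrac13>\delta.$$

**The factor 2 in (4) is needed.** Corollary 2 of [1] has coefficient 1 on the complexity term. Keep the ordering $1\succ\dots\succ m$ and let $x$ be uniform on $[0,1]$. For each finite $F\subset[0,1]$, let $\mathcal H$ contain the hypothesis obtained from $f_0$ by exchanging the top two scores at all $x\notin F$. The choice $F=\{x_1,\dots,x_L\}$ is consistent and has global risk 1.

Let $K$ count the subsets $S_l$ containing both 1 and 2. The $x_l$ are almost surely distinct, so the losses take every pattern on these $K$ observations and vanish on the others. Hence $\mathcal R_L(\mathcal H)=K/(2L)\to p/2$ almost surely. With a coefficient $b<2$ in place of 2, the right side of (4) would tend to $b/2<1$. No optimality is claimed for the square-root term.

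## 5. DISCUSSION

The reduction of [1] does not hold with its printed constant, but its message survives: winners of small random subsets suffice for learning the global winner. The reason is that a mistake on the whole set persists on every subset containing two particular elements. This observation is the entire proof, and by Proposition 1 it yields every valid multiplier.

Uniform sampling enters Lemma 1 only through (1). For other sampling schemes, in the spirit of the pair-frequency condition of [5], one may replace $p$ by any positive lower bound on the conditional probability, given the task, that the true winner appears together with any specified rival. For example, if the true winner is always displayed with $n-1$ uniformly drawn rivals, the multiplier drops to $(m-1)/(n-1)$. The quadratic dependence on $m/n$ in (2) arises because both the winner and its rival have to be drawn.
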